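# Tight Storage Thresholds for Reallocation with Minimum Completion Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the reallocation problem of Ishii, Kawahara, Makino and Ono, products move in parallel among $n$ warehouses, subject to warehouse, carry-out and carry-in capacities. Their approximation algorithms for general product sizes double or drop the warehouse capacities, so that storage never constrains the schedule. We determine what is possible with less space.

Fix $\lambda$, and suppose that each warehouse is filled to at most a fraction $\lambda$ of its capacity, both initially and finally. For $1/2<\lambda\le 2/3$, every instance is feasible. In this range, unless P = NP, the best polynomial-time approximation ratio is $\Theta(\log n)$, and the factor by which the carry capacities must grow to attain the optimal completion time in polynomial time is $\Theta(\log n/\log\log n)$. For $\lambda>2/3$, feasibility is strongly NP-hard.

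For arbitrary instances, multiplying the warehouse capacities by $3/2$ always permits a schedule within the original carry capacities. With any smaller factor, finding a schedule is NP-hard, even for feasible instances, with unlimited time and with the carry capacities multiplied by any constant.

## 1 Introduction

**Problem setting**: We are given $n$ warehouses and a set of products. Each product has a size and a transit time, and must travel directly from its source warehouse to its sink warehouse. A warehouse limits the total size that it can store, send and receive at any one time. The *reallocation problem* [5] asks for departure times that respect these limits and minimize the time of the last arrival.

A reallocation may need more space than either its initial or its final configuration. Suppose that warehouse $u$ must send four products of size 1 to $v$, at most one per step, and that $v$ must send one product of size 4 to $u$. All transit times are 1. If $j$ small products leave strictly before the large one, then $v$ holds a total size of $4+j$ when the large product departs, and $u$ holds at least $7-j$ when it arrives. A common capacity of 6 is therefore necessary, and $j=2$ shows that it is sufficient. This is $3/2$ times the initial and final contents. We will see that no instance needs a larger factor.

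**Applications and related work**: Ishii, Kawahara, Makino and Ono [5] introduced the problem as a model for logistics and transportation. They proved that feasibility is strongly NP-complete, and then turned to *capacity augmentation*. Their Theorem 4.1 attains the optimal completion time after doubling the warehouse capacities and at most tripling the carry capacities. Their Theorem 5.1 gives a 6-approximation when storage is unlimited.

A warehouse of doubled capacity can hold all its outgoing and incoming products together. Both theorems thus concern the regime in which storage can be ignored. The NP-completeness proofs in [5] lie at the other extreme and use completely full warehouses. This leaves two questions. Can the factor 2 be reduced? Do the constant guarantees survive once storage starts to matter?

Space constraints have also been studied in other models. Miwa and Ito [7] consider sequential reallocation. Anderson et al. [1] migrate data objects of equal size, possibly through additional storage nodes. Kam et al. [6] repack items of different sizes, one at a time, among indistinguishable bins, and allow an item to move repeatedly.

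**Our contribution**: The *occupancy* of an instance is the largest fraction of a warehouse's capacity that is used initially or finally. The two algorithmic results above apply without additional storage when the occupancy is at most $1/2$. We classify all larger occupancy bounds, as summarized in Table 1.

**Table 1.** Instances with general sizes and transit times, and occupancy at most a fixed $\lambda$. The last two columns concern polynomial-time algorithms, and their lower bounds assume P ≠ NP.

| occupancy bound | feasibility | approximation ratio | carry factor for optimal time |
|---|---|---|---|
| $\lambda\le 1/2$ | always | at most 6 [5] | at most 3 [5] |
| $1/2<\lambda\le 2/3$ | always [Th. 3.1] | $\Theta(\log n)$ [Ths. 3.1, 4.5] | $\Theta(\log n/\log\log n)$ [Ths. 3.1, 4.5] |
| $2/3<\lambda\le 1$ | strongly NP-hard [Th. 4.3] | none [Th. 4.3] | no constant [Th. 4.3] |

In particular, neither constant guarantee of [5] extends to any occupancy bound above $1/2$, unless P = NP. On the other hand, the warehouse augmentation factor can be reduced from 2 to $3/2$, at a cost of $O(\log n)$ in time or $O(\log n/\log\log n)$ in carry capacity (Corollary 3.2). Every smaller factor is NP-hard to achieve, even for feasible instances and with unlimited time (Theorem 4.1). All our lower bounds hold with unit transit times and unlimited carry-in capacities.

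The algorithms divide the products into early and late ones by an Eulerian orientation. Weighted orientations of this kind were used for max-min allocation by Chakrabarty, Chuzhoy and Khanna [2], and the pairing of items in order of size follows Verschae and Wiese [9]. Our additional step is to pair the largest incoming product of each warehouse with its largest outgoing product. The remaining precedence constraints then form graphs of in-degree at most one, which we schedule by a heavy-path argument in the style of [8].

The lower bounds use a gadget that imposes one precedence constraint exactly when a given NP instance has no solution. Its basic components, with sizes 1 and 2, resemble those in [3, 5, 7].

Section 2 fixes the notation, Section 3 gives the algorithms, and Section 4 proves the lower bounds.

## 2 Preliminaries

We use the model of [5]. Let $W$ be the set of warehouses, with $n=|W|$, and let $P\neq\emptyset$ be the set of products. A product $p$ has a rational size $\mathit{size}(p)>0$, a source $s(p)$, a sink $t(p)\ne s(p)$, and a positive integer transit time $\tau(p)$. The *demand graph* has vertex set $W$ and an edge from $s(p)$ to $t(p)$ for each $p$.

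Let $P^+(w)$ and $P^-(w)$ be the sets of products with source $w$ and with sink $w$. Denote their total sizes by $A(w)$ and $B(w)$, respectively. Warehouse $w$ has warehouse capacity $c(w)$, carry-out capacity $d^+(w)$ and carry-in capacity $d^-(w)$. As in [5], every instance is assumed to satisfy the necessary conditions
$$\mathit{size}(p)\le\min\{d^+(s(p)),\,d^-(t(p))\},\qquad \max\{A(w),B(w)\}\le c(w).$$
An infinite capacity stands for a sufficiently large number. The *occupancy* of $w$ is $\max\{A(w),B(w)\}/c(w)$, and that of the instance is the maximum over $w$.

A *schedule* assigns a departure time $\varphi(p)\in\mathbb Z_{\ge0}$ to each product. We write $\bar\varphi(p)=\varphi(p)+\tau(p)$ for the arrival time. The *completion time* is $\max_p\bar\varphi(p)$. The *load* of $w$ at time $\theta$ is
$$\mathit{size}\{p\in P^+(w):\varphi(p)\ge\theta\}+\mathit{size}\{p\in P^-(w):\bar\varphi(p)\le\theta\}.$$

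A schedule has *carry factor* $K$ if, at every time, each $w$ sends a total size of at most $Kd^+(w)$ and receives at most $Kd^-(w)$. It is *$(\alpha,K)$-feasible* if, in addition, the load of each $w$ never exceeds $\alpha c(w)$. *Feasible* means $(1,1)$-feasible.

Let $\mathsf{opt}$ be the minimum completion time of a feasible schedule. Let $\mathsf{opt}_\infty\le\mathsf{opt}$ be the same minimum when the warehouse capacities are ignored. Logarithms are to base 2 unless indicated otherwise.

We need two parameters. Below, $(Q,d)$ ranges over the pairs $(P^+(w),d^+(w))$ and $(P^-(w),d^-(w))$ with $Q\neq\emptyset$. Define
$$\rho=\max_{(Q,d)}\left\lceil\frac{\mathit{size}(Q)}{d}\right\rceil,\qquad
T=\max_{(Q,d)}\ \max_{p\in Q}\left(\tau(p)-1+\left\lceil\frac{\mathit{size}\{p'\in Q:\tau(p')\ge\tau(p)\}}{d}\right\rceil\right).$$
The following bound refines [5, Lemma 3.2].

**Lemma 2.1.** *We have $\max\{\rho,\max_p\tau(p)\}\le T\le\mathsf{opt}_\infty$.*

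*Proof.* Every ceiling is at least 1, so $T\ge\tau(p)$ for all $p$. Taking $p\in Q$ with minimum transit time gives $T\ge\rho$.

In a schedule with completion time $H$, the products with transit time at least $\tau(p)$ depart in $[0,H-\tau(p)]$ and arrive in $[\tau(p),H]$. Each interval contains $H-\tau(p)+1$ integers. The carry constraints therefore give $T\le H$. ∎

The *reversed instance* is obtained by exchanging $s$ with $t$ and $d^+$ with $d^-$. It has the same $\rho$ and $T$. Let $\psi$ be a schedule of the reversed instance with completion time at most $H$. Its *reflection in $[0,H]$* is the schedule of the original instance given by
$$\varphi(p)=H-\bar\psi(p),\qquad\text{so that}\qquad\bar\varphi(p)=H-\psi(p).$$
Reflection preserves the carry factor.

## 3 Algorithms for Occupancy at Most 2/3

This section proves the upper bounds, for arbitrary sizes, transit times and carry capacities.

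**Theorem 3.1.** *For every instance of occupancy at most $2/3$, the following can be computed in polynomial time:*

*(i) a feasible schedule with completion time at most $(4\log n+16)\,\mathsf{opt}_\infty$;*

*(ii) a $(1,O(\log n/\log\log n))$-feasible schedule with completion time at most $\mathsf{opt}_\infty$.*

Multiplying $c$ by $3/2$ makes the occupancy at most $2/3$ and does not change $\mathsf{opt}_\infty$. This gives the following consequence.

**Corollary 3.2.** *For every instance, one can compute in polynomial time a $(3/2,1)$-feasible schedule with completion time at most $(4\log n+16)\,\mathsf{opt}_\infty$, and a $(3/2,O(\log n/\log\log n))$-feasible schedule with completion time at most $\mathsf{opt}_\infty$.*

We first replace the warehouse constraints by precedence constraints, and then show how to satisfy those quickly.

### 3.1 Early and late products

For each warehouse $w$, fix a largest product $e_w$ of $P^-(w)$ and a largest product $f_w$ of $P^+(w)$, whenever the respective set is nonempty.

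**Lemma 3.3.** *In polynomial time, $P$ can be partitioned into a set $E$ of early products and a set $L$ of late products such that, for every $w$:*

*(i) the early products of $P^-(w)\setminus\{e_w\}$ have total size at most $B(w)/2$;*

*(ii) the late products of $P^+(w)\setminus\{f_w\}$ have total size at most $A(w)/2$;*

*(iii) if both $e_w$ and $f_w$ exist, then $e_w$ is late or $f_w$ is early.*

*Proof.* List $P^-(w)$ in nonincreasing order of size as $p_1=e_w,p_2,p_3,\dots$. Form the groups $\{p_2,p_3\},\{p_4,p_5\},\dots$, of which the last may be a singleton. Group $P^+(w)\setminus\{f_w\}$ in the same way. Put whichever of $e_w,f_w$ exist into one further group at $w$.

Consider the multigraph whose vertices are the groups, and in which each product is an edge between its group at its source and its group at its sink. There are no loops, and all degrees are at most 2. Orient every path and every cycle consistently. Then each group with two elements has an entering edge. Declare a product early if its edge points to its group at its source, and late otherwise.

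A group formed from $P^-(w)\setminus\{e_w\}$ contains at most one early product. Hence the total in (i) is at most $\mathit{size}(p_2)+\mathit{size}(p_4)+\cdots$. This is at most $B(w)/2$, because $\mathit{size}(p_{2i})\le\mathit{size}(p_{2i-1})$. Part (ii) is symmetric. The edge entering the group $\{e_w,f_w\}$ gives (iii). ∎

Fix such a partition.

**Lemma 3.4.** *Suppose that the occupancy is at most $2/3$. A schedule satisfies all warehouse capacity constraints if it has the following properties:*

*(a) $\varphi(p)<\bar\varphi(p')$ for all $p\in E$ and $p'\in L$;*

*(b) whenever $e_w\in E$, we have $\varphi(p)<\bar\varphi(e_w)$ for all $p\in E\cap P^+(w)$;*

*(c) whenever $f_w\in L$, we have $\varphi(f_w)<\bar\varphi(p')$ for all $p'\in L\cap P^-(w)$.*

*Proof.* Fix $w$ and a time $\theta$. Let $X\subseteq P^+(w)$ and $Y\subseteq P^-(w)$ be the products located in $w$ at that time. For $p\in X$ and $p'\in Y$ we have $\varphi(p)\ge\theta\ge\bar\varphi(p')$. By (a), it follows that $Y\subseteq E$ or $X\subseteq L$.

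Suppose that $Y\subseteq E$. If $e_w\notin Y$, then $\mathit{size}(Y)\le B(w)/2$ by Lemma 3.3(i). If $e_w\in Y$, then (b) gives $X\subseteq L$, and Lemma 3.3(iii) gives $f_w\notin X$. In that case $\mathit{size}(X)\le A(w)/2$ by Lemma 3.3(ii).

The case $X\subseteq L$ is symmetric, using (c). In every case the load is at most
$$\max\{A(w)+B(w)/2,\ A(w)/2+B(w)\}\le c(w).\qquad∎$$

### 3.2 Scheduling under the carry constraints

Most products will be scheduled by a first-fit rule.

**Lemma 3.5.** *For every $Q\subseteq P$, the following can be computed in polynomial time:*

*(i) a schedule of $Q$ with carry factor 1 and completion time at most $5T$;*

*(ii) if $T\ge4$, a schedule of $Q$ with carry factor 17 and completion time at most $T$, in which all departure times are less than $\lfloor T/4\rfloor$.*

*Proof.* In both parts, we process the products one by one. Each receives the earliest departure time that preserves the stated carry factor at both of its ends.

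(i) Use nonincreasing order of size. Suppose that $p$ cannot be added to the departures from $w=s(p)$ at some time. Their total size exceeds $d^+(w)-\mathit{size}(p)\ge0$, and by the processing order it is at least $\mathit{size}(p)$. It therefore exceeds $d^+(w)/2$.

Since $A(w)\le\rho d^+(w)$, the source excludes at most $2\rho-1$ departure times. The same holds for the sink. Thus $\bar\varphi(p)\le4\rho-2+\tau(p)\le5T$.

(ii) Use nonincreasing order of transit time. When $p$ is processed, put $\ell=T-\tau(p)+1$, so that $1\le\ell\le T$. By the definition of $T$, the products already scheduled to leave $s(p)$ have total size at most $\ell\, d^+(s(p))$. A time excluded by the source already carries more than $16d^+(s(p))$, so there are fewer than $\ell/16$ such times.

Likewise, the sink excludes fewer than $\ell/16$ times. As $\min\{\ell,\lfloor T/4\rfloor\}\ge\ell/8$, some departure time below $\min\{\ell,\lfloor T/4\rfloor\}$ is available. ∎

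The products $e_w$ need more care, because of property (b). They have distinct sinks, so the next lemma applies to them.

**Lemma 3.6.** *Let $Q\subseteq P$ consist of products with distinct sinks, let $k\ge1$ be an integer, and put*
$$R=\lceil2\rho/k\rceil\,(\lfloor\log_{k+1}n\rfloor+1)+1.$$
*One can compute in polynomial time a schedule $\psi:Q\to\{0,\dots,R-1\}$ with carry factor $k$ such that $\psi(p')\le\psi(p)$ whenever $s(p')=t(p)$.*

*Proof.* Every vertex of the demand graph of $Q$ has in-degree at most one. Hence its directed cycles are vertex-disjoint, and any edge entering a vertex of a cycle belongs to that cycle. Send all products on cycles at time $R-1$.

The set $F$ of remaining products forms a family of out-trees. For $p\in F$, call $p'\in Q$ a *child* of $p$ if $s(p')=t(p)$. Every child belongs to $F$, since $t(p)$ is on no cycle, and it has a unique parent.

Let $\nu(p)\le n$ be the number of descendants of $p$, including $p$. Define the *rank* of $p$ as $\lfloor\log_{k+1}\nu(p)\rfloor$. No child has a larger rank than its parent. A product of rank $j$ has at most $k$ children of rank $j$, since otherwise it would have more than $(k+1)^{j+1}$ descendants. Call a product of $F$ a *top* if it has no parent in $F$ of the same rank.

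Divide the times $0,\dots,R-2$ into consecutive blocks of length $\lceil2\rho/k\rceil$, one for each rank in increasing order. For each $w$ and $j$, pack the tops of rank $j$ leaving $w$ into bins of capacity $d^+(w)$ by Next-Fit. Two consecutive bins together contain more than $d^+(w)$, so fewer than $2\rho$ bins are used. Send these bins during block $j$, at most $k$ at a time. Send every other product of $F$ at the same time as its parent.

A child either has its parent's rank and departs with it, or belongs to an earlier block. Products on cycles depart last. This proves the required inequalities.

It remains to check the carry factor. The products of rank $j$ leaving $w$ are either all tops, or all children of one product of rank $j$. In the latter case there are at most $k$ of them. So in both cases $w$ sends at most $kd^+(w)$ at each time of block $j$. At time $R-1$, it sends at most one product. Finally, $w$ receives at most one product of $Q$ altogether. ∎

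### 3.3 Proof of Theorem 3.1

In both parts, we construct a schedule of $E$ with property (b). We then apply the same construction to $L$ in the reversed instance, with $f_w$ in the role of $e_w$. Reflection turns the latter into a schedule of $L$ with property (c).

(i) Let $Q$ be the set of early products of the form $e_w$. Schedule $E\setminus Q$ within $[0,5T]$ by Lemma 3.5(i). Schedule $Q$ by Lemma 3.6 with $k=1$, delaying all its departures by $5T$.

Property (b) holds, because no early product leaves $w$ after an early $e_w$ departs. By Lemma 2.1, all early products arrive by time
$$H=(2\lfloor\log n\rfloor+8)\,T.$$
Reflect the corresponding schedule of $L$ in $[0,2H]$. It then lies within $[H,2H]$, which gives (a).

The four partial schedules occupy consecutive time windows. A partial schedule has no departure at the last time of its window and no arrival at the first. Hence their union has carry factor 1. It is feasible by Lemma 3.4, and its completion time is at most $2H\le(4\log n+16)\,\mathsf{opt}_\infty$.

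(ii) Let $k$ be the least positive integer with $k\ge24(\log_{k+1}n+2)$. Then $k\ge48$ and $k=O(\log n/\log\log n)$.

If $T\le k$, send everything at time 0. The load of $w$ is $A(w)$ at time 0 and at most $B(w)$ afterwards. The carry factor is at most $\rho\le k$, and the completion time is at most $T$.

Now let $T>k$. Let $Q$ be the set of early products $e_w$ with $\tau(e_w)\le T/2$. Schedule $E\setminus Q$ by Lemma 3.5(ii). Schedule $Q$ by Lemma 3.6, delaying its departures by $\lfloor T/4\rfloor$. Since $\rho\le T$ and $T>k$,
$$R\le\frac{3T}{k}\,(\log_{k+1}n+2)\le\frac T8\le\left\lfloor\frac T4\right\rfloor .$$
Thus every early product departs strictly before $T/2$ and arrives by $T$. Property (b) holds for $e_w\in Q$ as in part (i). It also holds for $e_w\in E\setminus Q$, because such a product arrives after $T/2$.

Reflect the corresponding schedule of $L$ in $[0,T]$. All late products then arrive strictly after $T/2$, which gives (a). Lemma 3.4 yields the warehouse constraints. The union of the four partial schedules has carry factor at most $2(k+17)$ and completion time at most $T\le\mathsf{opt}_\infty$. ∎

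## 4 Intractability Results

Section 4.1 shows that the factor $3/2$ in Corollary 3.2 is optimal. Section 4.2 does the same for the occupancy bound $2/3$, and Section 4.3 for the two guarantees of Theorem 3.1. All reductions start from the following NP-complete problem [4, problem SP4].

> Problem SET SPLITTING
>
> Instance: A nonempty family $\mathcal F$ of nonempty finite sets, with union $U$.
>
> Question: Is there a set $U'\subseteq U$ that meets every member of $\mathcal F$ and contains none of them?

We call a yes-instance *splittable*.

Throughout this section, $\tau\equiv1$ and $d^-\equiv\infty$. Carry-out capacities are infinite unless specified. A *state* is a set $S$ of products, interpreted as placing the products in $S$ at their sinks and all others at their sources. It is *admissible* at a warehouse if it respects that warehouse's capacity. Since $\tau\equiv1$, the loads of a schedule at time $\theta$ are those of the state $\{p:\varphi(p)<\theta\}$.

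Our gadgets consist of *inner* warehouses of occupancy at most 1, products between them, and some *inputs* and *outputs*. An input has an inner sink, and an output has an inner source. Their other ends are specified when the gadget is used. A state of a gadget is admissible if it is admissible at every inner warehouse.

For a gadget with one input $x$ and one output $z$, a *witness* is an admissible state containing $x$ but not $z$. The gadget is a *switch for $\mathcal F$* if it has a witness exactly when $\mathcal F$ is splittable. A switch has two properties.

- **(S1)** If $\mathcal F$ is splittable, we respect the inner capacities by sending a witness at any one time and all other products of the switch at any one later time.
- **(S2)** If $\mathcal F$ is not splittable, every schedule respecting the inner capacities has $\varphi(z)\le\varphi(x)$. Otherwise its state at time $\varphi(x)+1$ would be a witness.

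### 4.1 Warehouse augmentation below 3/2

**Theorem 4.1.** *There is a constant $\delta>0$ such that it is strongly NP-hard to distinguish feasible instances from instances that have no $(\alpha,\delta n)$-feasible schedule for any $\alpha<3/2$. This holds even if $\tau\equiv1$, all sizes are 1 or 2, $d^-\equiv\infty$, and only one carry-out capacity is finite.*

We first build a switch from warehouses of capacity 2. Identify a product with the Boolean variable stating that it belongs to the state. A *gate* for an implication is a gadget with inputs and outputs of size 1, in which an assignment to the inputs and outputs extends to an admissible state exactly when the implication holds. There are three basic gates.

1. One warehouse of capacity 2, with input $a$ and outputs $b,b'$, is a gate for $a\Rightarrow b\vee b'$.
2. One warehouse of capacity 2, with inputs $a,a'$ and output $b$, is a gate for $a\wedge a'\Rightarrow b$.
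3. Take two warehouses of capacity 2 and a product $y$ of size 2 from the first to the second. Give the first one or two inputs, and the second one or two outputs. Admissibility says that each input implies $y$ and that $y$ implies each output. This is a gate for "some input $\Rightarrow$ all outputs".

Connect basic gates in a binary in-tree followed by a binary out-tree. This gives a gate for any implication whose premise is the conjunction or disjunction of the inputs, and whose conclusion is the conjunction or disjunction of the outputs. Indeed, the implication follows by transitivity. When it holds, we can give each connecting product the truth value of its subformula. The number of warehouses is linear in the number of inputs and outputs.

**Lemma 4.2.** *One can construct in polynomial time a switch $\Sigma_0$ for $\mathcal F$ in which all capacities are 2, all sizes are 1 or 2, and the input $x_0$ and output $z_0$ have size 1.*

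*Proof.* Introduce products $a_F,b_F$ for $F\in\mathcal F$, and $a_{F,u},b_{F,u}$ for $u\in F\in\mathcal F$. Use one gate for each of the following implications:
$$x_0\Rightarrow\bigwedge_{F}a_F,\qquad
a_F\Rightarrow\bigvee_{u\in F}a_{F,u}\quad(F\in\mathcal F),\qquad
\bigvee_{F\ni u}a_{F,u}\Rightarrow\bigwedge_{F\ni u}b_{F,u}\quad(u\in U),$$
$$\bigwedge_{u\in F}b_{F,u}\Rightarrow b_F\quad(F\in\mathcal F),\qquad
\bigvee_F b_F\Rightarrow z_0 .$$
Each named product other than $x_0,z_0$ is an output of exactly one gate and an input of exactly one other gate. This determines its source and sink.

Given a witness $S$, let $U'$ be the set of elements $u$ with $a_{F,u}\in S$ for some $F$. The first two implications show that $U'$ meets every $F$. If $U'$ contained some $F$, the last three would give $z_0\in S$. Hence $U'$ splits $\mathcal F$.

Conversely, suppose that $U'$ splits $\mathcal F$. Set $x_0$, all $a_F$, and all $a_{F,u},b_{F,u}$ with $u\in U'$ to true. Set the other named products to false. All implications hold, so this assignment extends to a witness. ∎

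From now on, $N$ denotes the number of warehouses of $\Sigma_0$. It is at least 4, at least $|U|$, and polynomial in the size of $\mathcal F$.

*Proof of Theorem 4.1.* Add to $\Sigma_0$ a warehouse $w_0$ with $c(w_0)=2N$ and $d^+(w_0)=1$. It sends products $y_1,\dots,y_{2N}$ and receives products $y'_1,\dots,y'_{2N}$, all of size 1. Connect them to the switch by gates for
$$\bigvee_i y_i\Rightarrow x_0\qquad\text{and}\qquad z_0\Rightarrow\bigwedge_i y'_i .$$
Then $n=O(N)$, so $\delta n\le N$ for an absolute constant $\delta>0$.

Suppose that $\mathcal F$ is splittable. At time 0, send a witness and all internal products of the first new gate. Send $y_i$ at time $i-1$, and everything else at time $2N$. In each intermediate state, the warehouses of the first new gate hold only incoming products. Those of the second, and $w_0$, hold only outgoing products. By (S1), the schedule is feasible.

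Suppose that $\mathcal F$ is not splittable, and that $\varphi$ is $(\alpha,\delta n)$-feasible with $\alpha<3/2$. The loads of all warehouses other than $w_0$ are integers below 3, so their original capacities are respected.

Let $\theta=\min_i\varphi(y_i)$. The state at time $\theta+1$ contains some $y_i$. It therefore contains $x_0$, then $z_0$, and then every $y'_i$. By the carry-out constraint, it contains at most $N$ of the $y_i$. The load of $w_0$ is thus at least $2N+N=\frac32c(w_0)$, a contradiction. ∎

### 4.2 Occupancy above 2/3

The preceding reduction uses full warehouses. We next show that feasibility remains hard when almost a third of every warehouse is vacant.

**Theorem 4.3.** *Fix $\lambda\in(2/3,1]$ and an integer $K\ge1$. Among instances of occupancy at most $\lambda$, it is strongly NP-hard to distinguish feasible ones from those with no $(1,K)$-feasible schedule. This holds even if $\tau\equiv1$ and $d^-\equiv\infty$.*

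The main step is to lower the occupancy of a switch to nearly $1/2$. For an integer $q\ge3$, put $\lambda_q=(q+1)/(2q)$.

**Lemma 4.4.** *For integers $\sigma,\sigma'\ge q$, there is a switch for $\mathcal F$ with input size $\sigma$ and output size $\sigma'$ whose inner warehouses have occupancy at most $\lambda_q$. Its sizes and capacities are integers. These numbers, and its numbers of warehouses and products, are $O(Nq^2+\sigma+\sigma')$. It can be constructed in time polynomial in this bound.*

*Proof.* A *link* is a warehouse of capacity $2j$, where $j\ge q$, with one incoming and one outgoing product, of sizes $j$ and $j+1$ in either order. Its occupancy is $(j+1)/(2j)\le\lambda_q$. A state is admissible at a link exactly when its incoming product implies its outgoing product.

A *chain* from size $i\ge q$ to size $i'\ge q$ is a directed path of products of consecutive integer sizes from $i$ to $i'$, joined by links. It is a single product if $i=i'$. In an admissible state, the first product of a chain implies the last. Sending the whole chain, or none of it, is admissible at all its links.

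Start with $\Sigma_0$, and multiply its sizes and capacities by $q$. Then make the following additions.

1. Give each of its warehouses $v$ a new incoming product $g_v$ and a new outgoing product $g'_v$, both of size $2q^2$. Raise its capacity to $4q^2+2q$.
2. Put $M=(N+1)q^2$. Add a warehouse $r$ of capacity $2M$, with an incoming product $x_1$ and an outgoing product $z_1$, both of size $M$. Make $r$ the source of $x_0$ and the sink of $z_0$.
3. For each $v$ in $\Sigma_0$, add a chain that leaves $r$ with size $q$ and ends with $g_v$. Also add a chain that begins with $g'_v$ and enters $r$ with size $q$.
4. Add a chain that begins with the input $x$, of size $\sigma$, and ends with $x_1$. Add a chain that begins with $z_1$ and ends with the output $z$, of size $\sigma'$.

The incoming and outgoing totals of each $v$ are at most $2q^2+2q$. Those of $r$ equal $(N+1)(q^2+q)$. Hence all occupancies are at most $\lambda_q$. The size bounds are immediate.

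Let $S$ be a witness of the new gadget. Then $x_1\in S$ and $z_1\notin S$, so these two products fill $r$. Consequently, every other product leaving $r$ is in $S$, and no other product entering $r$ is in $S$. In particular, $x_0\in S$ and $z_0\notin S$.

The chains now give $g_v\in S$ and $g'_v\notin S$ for every $v$. This leaves exactly $2q$ units of space at $v$ for the products of $\Sigma_0$. So $S$ restricts to a witness of $\Sigma_0$.

Conversely, take a witness of $\Sigma_0$, and add the chains ending with $x_1$ and with the products $g_v$. The load of $r$ is $2M$, the load of each $v$ is at most $4q^2+2q$, and the state is admissible at every link. It is therefore a witness of the new gadget. ∎

*Proof of Theorem 4.3.* Let $q=3$, so that $\lambda_q=2/3$. Choose an integer $k\ge1$ so large that $D=2k+K+1$ satisfies $D/(D+k)\le\lambda$.

Create warehouses $u,v$ of capacity $(D+k)q$, with $d^+(u)=q$, and $D$ *small* products of size $q$ from $u$ to $v$. Add the switch of Lemma 4.4 with $\sigma=\sigma'=Dq$, letting its input $x$ leave $v$ and its output $z$ enter $u$. The occupancy is at most $\lambda$.

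If $\mathcal F$ is splittable, send a witness at time 0, the small products at times $0,\dots,D-1$, and everything else at time $D$. Neither $u$ nor $v$ ever holds an incoming and an outgoing product together. By (S1), this schedule is feasible.

Otherwise, suppose that $\varphi$ is $(1,K)$-feasible, and put $\theta=\varphi(x)$. At time $\theta$, warehouse $v$ still holds $x$. So at most $k$ small products depart before $\theta$, and at most $K$ more depart at $\theta$.

By (S2), at time $\theta+1$ warehouse $u$ holds $z$. It also holds at least $D-k-K=k+1$ small products. This exceeds its capacity. ∎

### 4.3 Occupancy above 1/2

We finally show that both guarantees of Theorem 3.1 are optimal up to constant factors throughout the middle range of Table 1.

**Theorem 4.5.** *Fix $\lambda\in(1/2,2/3]$, and assume P ≠ NP. The following hold for instances of occupancy at most $\lambda$, even if $\tau\equiv1$ and $d^-\equiv\infty$.*

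*(i) For every fixed integer $K\ge1$, there is an $\varepsilon>0$ such that no polynomial-time algorithm finds, for all sufficiently large $n$, a $(1,K)$-feasible schedule with completion time at most $(\varepsilon\log n)\,\mathsf{opt}$.*

*(ii) There is an $\varepsilon>0$ such that no polynomial-time algorithm finds, for all sufficiently large $n$, a $(1,\varepsilon\log n/\log\log n)$-feasible schedule with completion time at most $\mathsf{opt}$.*

We use a tree whose connections are small at the parent and large at the child. Trees of this shape also appear in the integrality gap example of [9]. Here each connection is a switch, and each level costs one time step if $\mathcal F$ is not splittable.

Fix $q\ge3$ with $\lambda_q\le\lambda$. For integers $K\ge1$ and $h\ge2$, put $D=q(K+1)$, and define an instance $\mathcal I(K,h)$ as follows.

1. Take a complete $D$-ary tree with $h$ levels. Each node is a warehouse, called a *hub*, with capacity $(2D-K-1)q$ and carry-out capacity $q$.
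2. Join each non-leaf hub to each of its children by a separate copy of the switch of Lemma 4.4. The input has size $q$ and leaves the parent. The output has size $Dq$ and enters the child.
3. Add a depot of infinite capacity. It sends one product of size $Dq$ to the root, and receives $D$ products of size $q$ from every leaf.

Every hub $v$ sends $D$ products of size $q$ and receives a single product $z_v$ of size $Dq$. Its occupancy is $q/(2q-1)\le\lambda_q$. Thus the instance has occupancy at most $\lambda$. Moreover,
$$N\le n=O\bigl(D^h(Nq^2+Dq)\bigr),\tag{1}$$
and the instance can be constructed in time polynomial in the right-hand side.

**Lemma 4.6.** *If $\mathcal F$ is splittable, then $\mathcal I(K,h)$ has $\mathsf{opt}\le D+1$. Otherwise, every $(1,K)$-feasible schedule has completion time at least $h+1$.*

*Proof.* Suppose that $\mathcal F$ is splittable. Each hub sends its $i$th outgoing product at time $i-1$. If that product is the input of a switch, send a witness of the switch with it. Send all remaining products at time $D$. Each hub is emptied before its incoming product arrives, and (S1) applies to every switch. The schedule is feasible and finishes at time $D+1$.

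Suppose that $\mathcal F$ is not splittable, and let $\varphi$ be $(1,K)$-feasible. At time $\varphi(z_v)+1$, hub $v$ holds $z_v$, and so has room for at most $D-K-1$ outgoing products. At least $K+1$ of them therefore depart no later than $\varphi(z_v)$. At most $K$ depart exactly at that time. Hence some outgoing product $y$ satisfies
$$\varphi(y)\le\varphi(z_v)-1 .$$

If $v$ is a leaf, this gives $\varphi(z_v)\ge1$. Otherwise $y$ is the input of the switch leading to a child $v'$, and (S2) gives
$$\varphi(z_{v'})\le\varphi(y)\le\varphi(z_v)-1.$$
By induction from the leaves, the product entering the root departs at time $h$ or later. ∎

*Proof of Theorem 4.5.* We may assume that $N$ is large, since instances with bounded $|U|$ can be solved by enumeration.

(i) Here $q$, $K$ and $D$ are constants. Take $h=\lceil\log N\rceil$. By (1), the construction is polynomial, and $n\le N^C$ for a constant $C=C(\lambda,K)$. Put $\varepsilon=1/(C(D+1))$.

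If $\mathcal F$ is splittable, an algorithm as in (i) returns a $(1,K)$-feasible schedule with completion time at most
$$\varepsilon(D+1)\log n\le\log N\le h .$$
If $\mathcal F$ is not splittable, no such schedule exists by Lemma 4.6. The algorithm would therefore decide SET SPLITTING.

(ii) Take $K=\lceil\log N/\log\log N\rceil$ and $h=D+1$. Then $h\log D=O(\log N)$. By (1), the construction is again polynomial, and $N\le n\le N^C$ for a constant $C=C(\lambda)$. With $\varepsilon=1/C$, we have
$$\frac{\varepsilon\log n}{\log\log n}\le\frac{\log N}{\log\log N}\le K .$$
If $\mathcal F$ is splittable, an algorithm as in (ii) thus returns a $(1,K)$-feasible schedule with completion time at most $D+1=h$. Otherwise Lemma 4.6 rules out such a schedule. ∎

The same construction shows, without any complexity assumption, that limited storage can slow a reallocation by a logarithmic factor.

**Corollary 4.7.** *For fixed $\lambda\in(1/2,2/3]$, the largest value of $\mathsf{opt}/\mathsf{opt}_\infty$ over instances with at most $n$ warehouses and occupancy at most $\lambda$ is $\Theta(\log n)$.*

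*Proof.* The upper bound is Theorem 3.1(i). For the lower bound, let $\mathcal F$ consist of one singleton, so that it is not splittable. Then $\mathcal I(1,h)$ has $2^{O(h)}$ warehouses and $\mathsf{opt}\ge h+1$. Without warehouse constraints, the hubs can send their products at times $0,\dots,D-1$, and everything else can depart at time 0. Hence $\mathsf{opt}_\infty\le D=O(1)$. ∎

We close with two remarks on scope. The hard instances contain products that occupy a constant fraction of a warehouse, so they do not exclude better bounds when all products are small. Also, Theorem 4.5 compares a schedule with the optimum for the same warehouse capacities. It leaves open whether a $(3/2,1)$-feasible schedule can be computed within a constant factor of the possibly larger optimum for the unaugmented capacities.
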